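# Saturation Orders of Multiscale Support Vector Regression on Spheres with Wendland Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast multiscale support vector regression (SVR) with data compression can converge on the sphere $\mathbb S^n$, $n\ge2$. The kernel is a standard Wendland function with native space $H^\sigma(\mathbb S^n)$, the point sets are quasi-uniform with refinement ratio $\mu$, and the support radii are $\nu$ times the mesh norms. The known error reduction per level is $C\mu^\sigma$. For smooth targets, small $\mu$, $\nu\ge1/\mu$ and a smallness condition on the data, we improve it, up to noise and threshold terms, to $C\mu^{\lambda_0}$ with $\lambda_0=2\sigma-n/2$. For nested point sets we obtain a larger exponent $\lambda_1<2\sigma$, which is determined by the kernel at the edge of its support. Neither exponent can be increased, for any nonzero smooth target or any method using the same spaces. We also prove lower bounds for compressed expansions. They show that thresholds $\tau\eta_j^{n/2}$, where $\eta_j$ is the support radius, do not give the $O(\tau)$ compression error stated by Zhong, Le Gia and Wang.

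**Keywords:** multiscale, support vector regression, saturation, data compression, unit sphere

## 1. Introduction

Scattered data on a sphere are often approximated by residual correction with compactly supported spherical basis functions (SBFs), following Floater and Iske (1996). Each level uses more points and a smaller support than the last, so all matrices stay sparse. Le Gia et al. (2010) and Wendland (2010) proved that each level reduces the error bound by a factor $C\mu^\sigma$, where $\mu$ is the refinement ratio and $H^\sigma$ is the native space. Le Gia and Wendland (2014) added the discarding of small coefficients. Zhong, Le Gia and Wang, cited below as ZLW, combined dynamic discarding with SVR to treat noisy data, again with the factor $C\mu^\sigma$. For multilevel interpolation on domains, Kempf (2026) recently improved the constant but not the exponent.

For one fixed kernel much more is known. Smooth targets are approximated with the doubled order $2\sigma$ (Schaback, 1999; see Brownlee et al., 2007, and Hangelbroek et al., 2026, for spheres and manifolds). Wenzel (2026) showed on Lipschitz domains that only the zero function admits a higher order along all quasi-uniform sequences of centers. These results do not cover sums of differently scaled kernels, and the last one does not restrict an individual sequence of centers. To our knowledge, the saturation order of the multiscale method has not been determined.

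In this paper we determine it for the standard Wendland kernels on $\mathbb S^n$, $n\ge2$, for two types of quasi-uniform hierarchies. Such a kernel has a singularity $r^m$ at its center and a singularity $(1-r)_+^q$ on the boundary of its support, which we call the *rim*. Put
$$\lambda_0=m+\frac n2=2\sigma-\frac n2,\qquad \lambda_1=q+\frac12 .$$
Then $\sigma<\lambda_0<\lambda_1<2\sigma$. With support radii $\eta_j=\nu h_j$, where $h_j$ is the mesh norm, we prove the following.

* For small $\mu$, $\nu\ge1/\mu$ and sufficiently small data, the algorithm of ZLW has the factor $C\mu^{\lambda_0}$ for targets in $H^{\lambda_0}$. If the point sets are nested, it has the factor $C\mu^{\lambda_1}$ for targets in $H^{\lambda_1}$ (Theorem 5).
* No method using the same spaces approximates any nonzero smooth function with an order above $\lambda_1$. If points of different levels are separated, the limit is $\lambda_0$ (Theorem 10).
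* For a nonzero $C^\infty$ target, no selection of $N$ kernels from all the levels gives an order in $N^{-1}$ above $\lambda_1/(n-1)$. Expansions of length polynomial in $1/\tau$ whose coefficients pass the thresholds $\tau\eta_j^{n/2}$ cannot have error $O(\tau)$ (Theorem 12). Hence the compression terms in Theorems 7 and 13 of ZLW need correction.

The first two results match as $\mu\to0$. We do not claim that the exponents in the third are sharp. For the two kernels in the experiments of ZLW on $\mathbb S^2$, the orders are:

| kernel | known order $\sigma$ | separated levels $\lambda_0$ | nested levels $\lambda_1$ | fixed kernel $2\sigma$ |
|---|---|---|---|---|
| $(1-r)_+^2$ | 1.5 | 2 | 2.5 | 3 |
| $(1-r)_+^4(4r+1)$ | 2.5 | 4 | 4.5 | 5 |

Thus nestedness, which the analysis of ZLW does not need, changes the attainable order. A finer kernel with the same center cancels the leading central singularity of a coarser one, but no two kernels share a rim.

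Section 2 collects preliminaries and Section 3 recalls the algorithm. Section 4 proves the convergence estimates. Sections 5 and 6 contain the lower bounds without and with compression.

## 2. Preliminaries

### 2.1 Wendland kernels on $\mathbb S^n$

Fix integers $n\ge2$ and $\kappa\ge0$. Let $W$ be the Wendland function of smoothness $C^{2\kappa}$ for $\mathbb R^{n+1}$, with $W(0)=1$. Up to normalization, it arises from $(1-r)_+^{\lfloor (n+1)/2\rfloor+\kappa+1}$ by applying $\phi\mapsto\int_r^\infty t\phi(t)\,dt$ a total of $\kappa$ times (Wendland, 2005). Set
$$m=2\kappa+1,\qquad q=m+\lfloor (n+1)/2\rfloor,\qquad \sigma=(m+n)/2 .$$
On $[0,1]$, $W(r)=\sum_i w_ir^i$ is a polynomial of degree $q+\kappa$. Its lowest odd term is $w_mr^m$ with $w_m\neq0$, and its zero at $r=1$ has order exactly $q$. The gap $\xi=\lambda_1-\lambda_0$ equals $1/2$ for even $n$ and $1$ for odd $n$.

For $0<\eta\le1$ let $\Phi_\eta(x,y)=\eta^{-n}W(|x-y|/\eta)$. By Le Gia et al. (2010), its Fourier symbol satisfies
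$$c(1+\eta l)^{-2\sigma}\le\hat\phi_\eta(l)\le C(1+\eta l)^{-2\sigma},\qquad l\ge0,\tag{1}$$
uniformly in $\eta$.

### 2.2 Function spaces

We write $\|\cdot\|$ for the norm of $L_2(\mathbb S^n)$ and $B(y,r)=\{x\in\mathbb S^n:|x-y|\le r\}$. Let $u_l$ be the component of $u$ in the spherical harmonics of degree $l$. Put $u^{\ge L}=\sum_{l\ge L}u_l$, $u^{<L}=u-u^{\ge L}$ and
$$\|u\|_{s,\eta}^2=\sum_l(1+\eta l)^{2s}\|u_l\|^2,\qquad \|u\|_{H^s}=\|u\|_{s,1}.$$
By (1), the native norm $\|\cdot\|_{\Phi_\eta}$ is uniformly equivalent to $\|\cdot\|_{\sigma,\eta}$. For fixed $\lambda\in(\sigma,2\sigma)$ we also use the Besov-type norm
$$[u]_\eta=\sup_{L\ge0}(1+\eta L)^\lambda\|u^{\ge L}\|\le\|u\|_{\lambda,\eta}.$$
Summing over dyadic ranges of $l$ gives, for $L\ge1/\eta$,
$$\|u^{\ge L}\|_{\sigma,\eta}\le C(\eta L)^{\sigma-\lambda}[u]_\eta,\qquad \|u^{<L}\|_{2\sigma,\eta}\le C(\eta L)^{2\sigma-\lambda}[u]_\eta.\tag{2}$$

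### 2.3 Scattered points

Let $X\subset\mathbb S^n$ have geodesic mesh norm $h\le1$, and let $|x-y|\ge h/\rho$ for distinct $x,y\in X$. If $h$ is sufficiently small, then (Le Gia et al., 2006)
$$\|u\|\le Ch^\sigma\|u\|_{H^\sigma}\qquad\text{for }u\in H^\sigma\text{ with }u|_X=0.\tag{3}$$
For $L\ge1/h$ and spherical polynomials $P$ of degree at most $2L$, Sobolev embedding on the disjoint caps $B(x,1/(3\rho L))$ gives
$$\sum_{x\in X}|P(x)|^2\le CL^n\|P\|^2.\tag{4}$$

Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. For $z\in\mathbb R^X$ put $v_z=\sum_xz_x\chi(3\rho|\cdot-x|/h)$, so that $v_z|_X=z$. The summands have disjoint supports. Hence $\|v_z\|_{s,h}\le C_sh^{n/2}|z|$ for even integers $s$, and by monotonicity for all $s\ge0$. Therefore
$$\|v_z\|_{s,t}\le C_s\max(1,t/h)^s\,h^{n/2}|z|,\qquad t>0.\tag{5}$$

## 3. The multiscale SVR method with data compression

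**Assumption 1**

* **A1** The sets $X_1,X_2,\ldots$ have $M_j$ points and mesh norms $h_j$ with $\mu_0h_j\le h_{j+1}\le\mu h_j$, where $0<\mu_0\le\mu<1$. Distinct points of $X_j$ are at least $h_j/\rho$ apart, where $\rho\geq1$.
* **A2** The support radii are $\eta_j=\nu h_j\le1$ with $\nu\ge1$.

Write $\Phi_j=\Phi_{\eta_j}$, $\mathcal W_j=\operatorname{span}\{\Phi_j(\cdot,x):x\in X_j\}$ and $V_k=\mathcal W_1+\dots+\mathcal W_k$. The observations satisfy $|y_j(x)-f(x)|\le\delta_j$ on $X_j$, and the loss is $|t|_\varepsilon=(|t|-\varepsilon)_+$.

**Algorithm (ZLW).** Start from $\tilde f_0=0$. For $j=1,\dots,k$:

1. Find the minimizer $s_j=\sum_xa_{jx}\Phi_j(\cdot,x)\in\mathcal W_j$ over $s\in H^\sigma$ of
$$\frac1{M_j}\sum_{x\in X_j}|y_j(x)-\tilde f_{j-1}(x)-s(x)|_{\varepsilon_j}+\gamma_j\|s\|_{\Phi_j}^2 .$$
2. Delete the terms with $|a_{jx}|\le\tau_j$ to obtain $\tilde s_j$, and put $\tilde f_j=\tilde f_{j-1}+\tilde s_j$.

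The sets are *nested* if $X_j\subset X_{j+1}$ for all $j$. We call them *staggered* if, for some $c>0$, we have $|x-y|\ge ch_j$ whenever $x\in X_i$, $y\in X_j$ and $i<j$.

**Remark 2** The same data sites can be organized in both ways. Let $Z_j$ be nested sets satisfying A1 with $5\mu\rho<1$, and put $X_j=Z_j\setminus Z_{j-1}$ with $Z_0=\emptyset$. Given $y$, take $y'$ at geodesic distance $3h(Z_j)$ from it. The points of $Z_j$ nearest to $y$ and $y'$ are distinct and at most $5h(Z_j)$ apart, so one of them lies in $X_j$. Hence $h(Z_j)\le h(X_j)\le4h(Z_j)$. The sets $X_j$ are thus staggered, and they satisfy A1 with modified constants.

## 4. Multiscale analysis for smooth functions on $\mathbb S^n$

In this section constants depend only on $n$, $\kappa$ and $\rho$. The first lemma measures the cancellation between two kernels with the same center.

**Lemma 3** For $0<\eta'<\eta\le1$ and $l\ge1$,
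$$|\hat\phi_\eta(l)-(\eta'/\eta)^{2\sigma}\hat\phi_{\eta'}(l)|\le C(\eta l)^{-2\sigma}(1+\eta'l)^{-\xi}.$$

**Proof** Put $t=x\cdot y$, $r=\sqrt{2-2t}$ and $F(t)=\eta^mW(r/\eta)-\eta'^mW(r/\eta')$. The left side equals $\eta^{-2\sigma}|\hat F(l)|$, and (1) gives $|\hat F(l)|\le Cl^{-2\sigma}$. It therefore suffices to prove $|\hat F(l)|\le Cl^{-2\sigma-\xi}\eta'^{-\xi}$ for $l\ge q+2$.

With $a=n/2-1$, the Funk–Hecke formula reads
$$\hat F(l)=\frac{|\mathbb S^{n-1}|}{P_l^{(a,a)}(1)}\int_{-1}^1F(t)P_l^{(a,a)}(t)(1-t^2)^a\,dt,\qquad P_l^{(a,a)}(1)\asymp l^a .$$
We integrate by parts $q+1$ times, using
$$(1-t^2)^aP_l^{(a,a)}=-\frac1{2l}\frac d{dt}\Big[(1-t^2)^{a+1}P_{l-1}^{(a+1,a+1)}\Big].$$
No boundary terms occur, since $F$ vanishes for $t\le1/2$, is $C^{q-1}$ on $[-1,1)$, and satisfies $F^{(i)}=O(r^{-2i})$ as $t\to1$. For $b\ge0$, $N\geq1$ and $0\le t<1$ we have $|P_N^{(b,b)}(t)|\le C_bN^{-1/2}r^{-b-1/2}$ (Szegő, 1975, Theorem 7.32.2). Taking $b=a+q+1$ gives
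$$|\hat F(l)|\le Cl^{-2\sigma-\xi}\int_{[0,1)} r^{2q-m-\xi}\,|dF^{(q)}(t)|.$$

The jumps of $F^{(q)}$ at $r=\eta$ and $r=\eta'$ are $O(\eta^{m-2q})$ and $O(\eta'^{m-2q})$. They contribute at most $C\eta'^{-\xi}$ to the integral. Away from the jumps we treat the powers of $r$ separately.

* Even powers are polynomials in $t$ of degree at most $q$ and contribute nothing.
* An odd power $i\ge m+2$ contributes at most $C\eta^{m-i}\int_0^\eta r^{i-m-\xi-1}dr\le C\eta^{-\xi}$, because $\xi<2$, plus the analogous term with $\eta'$.
* The power $r^m$ has the coefficient $w_m$ in both kernels, so it cancels for $r<\eta'$. It contributes at most $C\int_{\eta'}^\eta r^{-\xi-1}dr\le C\eta'^{-\xi}$. ∎

Let $\Pi_j$ denote interpolation on $X_j$ from $\mathcal W_j$, which is the $\Phi_j$-orthogonal projection. If $\lambda=\lambda_0$, put $T_j=0$. If $\lambda=\lambda_1$, let $T_j$ be the Fourier multiplier with symbol $(\eta_{j+1}/\eta_j)^{2\sigma}\hat\phi_{\eta_{j+1}}/\hat\phi_{\eta_j}$. It maps $\Phi_j(\cdot,x)$ to a multiple of $\Phi_{j+1}(\cdot,x)$, so $T_j\mathcal W_j\subset\mathcal W_{j+1}$ for nested sets.

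As in Le Gia et al. (2010), we measure each residual at the scale of the next level.

**Lemma 4** Let Assumption 1 hold with $\nu\ge1/\mu$ and $h_j$ small enough for (3). Let $\lambda\in\{\lambda_0,\lambda_1\}$ and $[u]_{\eta_j}<\infty$. Then $e=u-\Pi_ju$ satisfies
$$\|e\|_{\sigma,\eta_{j+1}}+[e+T_j\Pi_ju]_{\eta_{j+1}}\le C\mu^\lambda[u]_{\eta_j}.$$

**Proof** Drop the index $j$, write $\eta'=\eta_{j+1}$ and $s=\Pi u=\sum_xa_x\Phi_\eta(\cdot,x)$, and normalize $[u]_\eta=1$.

We begin with the doubling argument of Schaback (1999). Splitting $u$ at degree $1/h$ and using (2) gives
$$|\langle u,v\rangle_{\Phi_\eta}|\le C\nu^{\sigma-\lambda}\big(\nu^\sigma\|v\|+\|v\|_{\sigma,\eta}\big),\qquad v\in H^\sigma.\tag{6}$$
By (3), $\|e\|\le C\nu^{-\sigma}\|e\|_{\sigma,\eta}$. Since $\|e\|_{\Phi_\eta}^2=\langle u,e\rangle_{\Phi_\eta}$, it follows that
$$\|e\|_{\sigma,\eta}\le C\nu^{\sigma-\lambda},\qquad\|e\|\le C\nu^{-\lambda}.\tag{7}$$
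Hence $\|e\|_{\sigma,\eta'}\le C(\|e\|+\mu^\sigma\|e\|_{\sigma,\eta})\le C\mu^\lambda$. Moreover $|a|^2=\langle u-e,v_a\rangle_{\Phi_\eta}$, so (5)–(7) give
$$|a|\le C\nu^{2\sigma-\lambda}h^{n/2}.$$
It remains to bound $(1+\eta'L)^\lambda\|(e+Ts)^{\ge L}\|$ for every $L\geq0$.

Let $L\ge1/h$, and write $e+Ts=u-(s-Ts)$. By (4) and duality, the measure with masses $a_x$ at the points $x$ has a projection onto degrees below $2L$ of norm at most $CL^{n/2}|a|$. We apply (1) if $\lambda=\lambda_0$, or Lemma 3 if $\lambda=\lambda_1$, and sum over dyadic ranges to obtain
$$\|(s-Ts)^{\ge L}\|\le C\nu^{-\lambda}(hL)^{-\lambda_0}(1+\eta'L)^{\lambda_0-\lambda}.$$
Also $\|u^{\ge L}\|\le(\nu hL)^{-\lambda}$ and $1+\eta'L\le2\mu\nu hL$. The required quantity is thus at most $C\mu^\lambda+C\nu^{-\lambda}(\mu\nu)^{\lambda_0}\le C\mu^\lambda$.

Let $L<1/h$, and write $e+Ts=(e-Te)+Tu$. By (1), the symbol of $T$ is at most
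$$C\min\{1,(\eta'/\eta)^{2\sigma}(1+\eta l)^{2\sigma}\}.$$
So (7) gives $(1+\eta'L)^\lambda\|e-Te\|\le C(\mu\nu)^\lambda\nu^{-\lambda}=C\mu^\lambda$. If $L\ge1/\eta'$, then $(1+\eta'L)^\lambda\|(Tu)^{\ge L}\|\le C(\eta'/\eta)^\lambda\le C\mu^\lambda$. If $L<1/\eta'$, the weight is at most $2^\lambda$, and (2) gives
$$\|Tu\|\le C(\eta'/\eta)^{2\sigma}\|u^{<1/\eta'}\|_{2\sigma,\eta}+C\|u^{\ge1/\eta'}\|\le C\mu^\lambda.\qquad∎$$

**Theorem 5** There are constants $C_0,C_1,c_0>0$, depending only on $n,\kappa,\rho$, with the following property. Let Assumption 1 hold with $\nu\ge1/\mu$. Let $\lambda=\lambda_0$, or let the sets be nested and $\lambda=\lambda_1$. Suppose that $\alpha:=C_0\mu^\lambda\le1/2$ and $f\in H^\lambda$. Choose
$$\varepsilon_j=\delta_j,\qquad0<\gamma_j\le\nu^{-\sigma}h_j^n,\qquad \tau_j\geq 0,$$
and put $d_j=(\mu\nu)^\lambda(\delta_j+\tau_jh_j^{-n})$. If $h_1^{n/2}(\|f\|_{H^\lambda}+\max_{j\le k}d_j)\le c_0$, then
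$$\|f-\tilde f_k\|\le C_1\Big(\alpha^k\|f\|_{H^\lambda}+\sum_{j=1}^k\alpha^{k-j}d_j\Big).$$

**Proof** Since $h_j\le1/\nu\le\mu$, a large $C_0$ ensures that (3) applies. Define the subadditive functional
$$Q_j(e)=\|e\|_{\sigma,\eta_j}+\inf_{w\in\mathcal W_j}[e-w]_{\eta_j}.$$
Subtracting $w\in\mathcal W_j$ from $e$ does not change $e-\Pi_je$, and $T_j\mathcal W_j\subset\mathcal W_{j+1}$ in both cases. Thus Lemma 4 yields
$$Q_{j+1}(e-\Pi_je)\le\alpha Q_j(e).\tag{8}$$
Any $z\in\mathcal W_j$ equals $v-(v-\Pi_jv)$ with $v=v_{z|X_j}$. By (5), (8) and $M_j\le Ch_j^{-n}$,
$$Q_{j+1}(z)\le2\|v\|_{\lambda,\eta_{j+1}}+2\alpha\|v\|_{\lambda,\eta_j}\le C(\mu\nu)^\lambda\max_{X_j}|z|.\tag{9}$$

Put $e_j=f-\tilde f_j$. At level $j$ the candidate $e_{j-1}$ has zero loss, so $\|s_j\|_{\Phi_j}\le\|e_{j-1}\|_{\Phi_j}\le CQ_j(e_{j-1})$. Suppose that $s_j$ has positive loss at some $x\in X_j$. Perturb it by a small multiple of the single bump $v$ centered at $x$, with the sign that decreases the loss. Minimality and (5) give
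$$1\le2M_j\gamma_j\|s_j\|_{\Phi_j}\|v\|_{\Phi_j}\le C_2h_1^{n/2}Q_j(e_{j-1}).$$
Consequently, if $C_2h_1^{n/2}Q_j(e_{j-1})<1$, the loss vanishes and $|s_j-e_{j-1}|\le2\delta_j$ on $X_j$.

At most $C\nu^n$ kernels of level $j$ overlap at any point, so $|s_j-\tilde s_j|\le C\tau_jh_j^{-n}$ everywhere. Under the same condition, (8) and (9) with $z=\Pi_je_{j-1}-\tilde s_j$ therefore give
$$Q_{j+1}(e_j)\le\alpha Q_j(e_{j-1})+Cd_j.$$
We have $Q_1(f)\le2\|f\|_{H^\lambda}$ and $\alpha\le1/2$. By induction, $Q_j(e_{j-1})\le2\|f\|_{H^\lambda}+2C\max_{i\le k}d_i$, and the condition holds at every level when $c_0$ is small. Iterating the recursion and using $\|e_k\|\le Q_{k+1}(e_k)$ completes the proof. ∎

**Remark 6** For exact data and $\tau_j=0$, the error is $O(h_k^{\lambda'})$ with $\lambda'=\log\alpha/\log\mu_0$. This order tends to $\lambda$ as $\mu\to0$ with $\rho$ and $\mu/\mu_0$ bounded. Nested maximal separated sets provide such sequences, and Remark 2 turns them into staggered ones.

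## 5. Lower bounds for multiscale approximation on $\mathbb S^n$

From now on, constants may depend on all parameters of Assumption 1. No smallness of $\mu$ is required.

An *atom* $J=(j,x)$, $x\in X_j$, has center $x_J=x$, radius $\eta_J=\eta_j$ and profile $\psi_J=W(|\cdot-x_J|/\eta_J)$. Its rim is $\Gamma_J=\{y\in\mathbb S^n:|y-x_J|=\eta_J\}$, with normalized surface measure $\pi_J$. Its singular set is $\Sigma_J=\Gamma_J\cup\{x_J\}$. For a finite sum
$$g=\sum_Jb_J\psi_J=\sum_Ja_J\Phi_{\eta_J}(\cdot,x_J)$$
we call $J$ *active* if $b_J\ne0$, and we set
$$\beta_J=|b_J|\eta_J^{n/2}=|a_J|\eta_J^{-n/2},\qquad\beta_{\max}=\max_J\beta_J.$$
We repeatedly use that a cap of radius $C\eta_j$ contains a bounded number of points of $X_j$.

Singularities are detected by local polynomial approximation, as in the saturation theory of splines (see DeVore and Lorentz, 1993). Fix an integer $R>m$. For $0<r\le1/2$ define
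$$\Omega_ru(y)=\inf_Pr^{-n/2}\|u-P\|_{L_2(B(y,r))},$$
where $P$ ranges over polynomials of degree less than $R$ in the coordinates given by orthogonal projection onto the tangent space at $y$. This is a seminorm in $u$, and $\Omega_ru\le Cr^R\|u\|_{C^R}$.

Let $G^r$ denote the $r$-neighborhood of a set $G$. For $0\le s\le R$,
$$\|\Omega_ru\|_{L_2(G)}\le C\|u\|_{L_2(G^r)},\qquad \|\Omega_ru\|+r^{n/2}\sup_y\Omega_ru(y)\le Cr^s\|u\|_{H^s}.\tag{10}$$
The first bound follows from Fubini's theorem. The second is immediate for $s=0$ and is the Bramble–Hilbert lemma for $s=R$. Splitting $u$ at degree $1/r$ gives the remaining cases. For fixed $u\in H^s$ and $s<R$, density improves the second bound to $o(r^s)$.

**Lemma 7** There is $r_0>0$ such that the following hold for $r\le r_0\eta_J$.

(a) If $\operatorname{dist}(y,\Gamma_J)\le r/2$, then $\Omega_r\psi_J(y)\ge c(r/\eta_J)^q$.

(b) $\Omega_r\psi_J(x_J)\ge c(r/\eta_J)^m$.

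(c) If $B(y,r)$ meets $\Gamma_J$, then $\Omega_r\psi_J(y)\le C(r/\eta_J)^q$.

(d) If $B(y,r)$ misses $\Gamma_J$ and $t=|y-x_J|\ge2r$, then $\Omega_r\psi_J(y)\le C(t/\eta_J)^m(r/t)^R$. In this case $\Omega_r\psi_J(y)=0$ when $t>\eta_J$.

**Proof** Write $\eta=\eta_J$ and use tangent coordinates $rz$ at $y$.

For (a), the function $(\eta/r)^q\psi_J$ differs by $O(r/\eta)$ from a fixed nonzero multiple of $(b+v\cdot z)_+^q$. Here $|b|\le1/2$ and $|v|=(1-|y-x_J|^2/4)^{1/2}\in[0.8,1]$. These functions form a compact family. None is a polynomial on $|z|\le0.9$, since the hyperplane $b+v\cdot z=0$ cuts that ball. Their distance from the polynomials of degree less than $R$ is therefore bounded below.

For (b), the terms of $W$ of degree below $m$ are even, hence smooth on the sphere, and contribute $O((r/\eta)^R)$. Those of degree above $m$ are $O((r/\eta)^{m+1})$. The remaining term is $w_m(r/\eta)^m|z|^m(1+O(r^2))$, and $|z|^m$ is not a polynomial.

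Part (c) follows from $|W(t)|\le C(1-t)_+^q$. In (d) the cap lies entirely outside or entirely inside the support. In the second case, the same separation of terms bounds the derivatives of order $R$ by $C\eta^{-m}t^{m-R}$, and Taylor's theorem applies. ∎

The next lemma shows that other singularities hide little of a given rim, even when rims are tangent.

**Lemma 8** Let $I$ be an atom, $j$ a level, and $\eta_*=\min(\eta_I,\eta_j)$. For $t>0$,
$$\pi_I\{y:\operatorname{dist}(y,\Sigma_J)\le t\text{ for some }J\ne I\text{ of level }j\}\le C(t/\eta_*)^{1/2}.$$

**Proof** We may assume $t\le c\eta_*$ with $c$ small. Covering $\Gamma_I$ by caps of radius $\eta_*$ shows that at most $C(\eta_I/\eta_*)^{n-1}$ atoms $J$ matter. It suffices to bound the contribution of each by $C(\eta_*/\eta_I)^{n-1}(t/\eta_*)^{1/2}$. The center $x_J$ contributes at most $C(t/\eta_I)^{n-1}$, which meets this bound.

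Suppose that $U=\Gamma_I\cap\Gamma_J^t$ is not empty, and put $\eta^*=\max(\eta_I,\eta_J)$. Then $|x_I-x_J|\ge c\eta^*$. For equal levels this follows from A1, and otherwise from $|x_I-x_J|\ge(1-\mu)\eta^*-t$. The angle $\theta$ between the centers is at most $2\pi/3+Ct$, so $\sin\theta\ge c\eta^*$.

The rim $\Gamma_I$ is a Euclidean sphere of radius $\varrho\asymp\eta_I$. Let $\varphi\in[0,\pi]$ be the polar angle on it, measured from its point nearest to $x_J$. On $\Gamma_I$,
$$|y-x_J|^2-\eta_J^2=\text{const}-2\varrho\sin\theta\cos\varphi .$$
On $U$ this has modulus at most $3t\eta_J$. Hence $\cos\varphi$ lies in an interval of length $Ct\eta_*/\eta_I^2$, and $\varphi$ lies in one of length $C\sqrt{t\eta_*}/\eta_I$. Since $U\subset B(x_J,2\eta_J)$, we also have $\varphi\le C\eta_*/\eta_I$ on $U$. Integrating the density $C\sin^{n-2}\varphi$ proves the bound. ∎

Given $g$ and $\zeta\le\eta_I$, let $Y$ be the set of points of $\Gamma_I$ at distance greater than $\zeta$ from the supports of all active atoms of radius less than $\zeta$. We call $I$ *$\zeta$-exposed* if $\pi_I(Y)\ge1/2$.

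**Lemma 9** Fix $A\ge1$ and $\epsilon\in(0,1)$. For every sufficiently large $R$, there are $c,\vartheta_0>0$ such that the following holds for $0<\vartheta\le\vartheta_0$. Let $I$ be active and $\zeta$-exposed, with
$$\beta_I\ge\vartheta^A\beta_{\max},\qquad\vartheta^A\eta_I\le\zeta\le\eta_I.$$
Then, for $r=\vartheta^\epsilon\zeta$,
$$\|\Omega_rg\|_{L_2(\Gamma_I^r)}\ge c\beta_I(r/\eta_I)^{\lambda_1}.\tag{11}$$
If also $\beta_I\ge\vartheta^A$ and $f\in C^\infty$, then, with $\vartheta_0$ depending on $f$,
$$\|f-g\|_{L_2(B(x_I,2\eta_I))}\ge c\beta_I(\vartheta^\epsilon\zeta/\eta_I)^{\lambda_1}.\tag{12}$$

**Proof** Put $S=|b_I|(r/\eta_I)^q\ge|b_I|\vartheta^{(A+1)q}$. Every atom satisfies
$$|b_J|\le\vartheta^{-A}(\eta_I/\eta_J)^{n/2}|b_I|.\tag{13}$$
Let $A'=A+(A+1)q+1$. Call $J$ small if $\eta_J<\zeta$, large if $\eta_J>\vartheta^{-A'}\eta_I$, and intermediate otherwise. By (13) and a geometric series, the large atoms sum to a function bounded by $C\vartheta S$.

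There are $O(\log(1/\vartheta))$ intermediate levels. Put $t=\vartheta^{\epsilon/2}\zeta$, and remove from $Y$ all points within distance $t$ of $\Sigma_J$ for an intermediate $J\ne I$. By Lemma 8 we remove measure at most $C\vartheta^{\epsilon/4}\log(1/\vartheta)\le1/4$. Let $G$ be the $r/2$-neighborhood of what remains. Its area is at least $cr\eta_I^{n-1}$.

For $y\in G$, the cap $B(y,r)$ misses the supports of all small active atoms. It also misses $\Sigma_J$ for intermediate $J\ne I$, and $|y-x_J|\ge t/2\ge2r$ for these $J$. By Lemma 7(d) and (13), their total contribution to $\Omega_rg(y)$ is at most
$$C\log(1/\vartheta)\,\vartheta^{\epsilon R/2-A-An/2}|b_I|\le C\vartheta S$$
when $R$ is large. The atom $I$ contributes at least $cS$ by Lemma 7(a). Thus $\Omega_rg\ge cS/2$ on $G$, and integration gives (11).

Under the additional hypothesis, the right side of (11) is at least $c\vartheta^{A+(A+1)\lambda_1}$, whereas $\Omega_rf\le C_f\vartheta^{\epsilon R}$. For large $R$, subtracting $f$ and applying (10) gives (12). ∎

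**Theorem 10** Let Assumption 1 hold and let $f\ne0$.

(a) If $f\in H^s$ for some $s>\lambda_1$, then for every $\epsilon>0$ and all sufficiently large $k$,
$$\inf_{g\in V_k}\|f-g\|\ge h_k^{\lambda_1+\epsilon}.$$

(b) If the sets are staggered and $f\in H^{\lambda_0}$, then for all sufficiently large $k$,
$$\inf_{g\in V_k}\|f-g\|\ge c\,h_k^{\lambda_0}\|f\|,$$
with $c>0$ independent of $f$ and $k$.

**Proof** We may assume that $\|g\|\ge\|f\|/2$.

(a) Choose $I$ to maximize $|b_J|$. Bounded overlap at each level gives $|b_I|\ge c\|f\|/k$. No active atom has radius below $\eta_k$. So Lemma 9 applies with $\vartheta=\zeta=\eta_k$, $A=n/2$, a large $R\ge s$, and a small $\epsilon'$ in place of $\epsilon$. For $r=\eta_k^{1+\epsilon'}$, (10), (11) and $\lambda_1>n/2$ yield
$$c\,k^{-1}\|f\|\,r^{\lambda_1}\le\|\Omega_rg\|\le C\|f-g\|+Cr^s\|f\|_{H^s}.$$
Since $k=O(\log(1/h_k))$, the last term is negligible. Taking $\epsilon'<\epsilon/\lambda_1$ proves (a).

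(b) Choose $I$ to maximize $|b_J|\eta_J^{-m}$, and let $H$ be the maximum. Then $\|g\|\le CH\sum_j\eta_j^m\le CH$. Take $R=m+n+1$ and $r=\theta\eta_k$ with a small constant $\theta$.

We estimate $\Omega_rg(x_I)$. By Lemma 7(b), the atom $I$ contributes at least $cHr^m$. By Lemma 7(c), atoms whose rims meet $B(x_I,r)$ contribute at most
$$CHr^m\sum_{j\le k}(r/\eta_j)^{q-m}\le C\theta Hr^m.$$
The centers of all atoms up to level $k$ are $c\eta_k$-separated. By Lemma 7(d), the remaining atoms therefore contribute at most
$$CHr^m\sum_{J\ne I}(r/|x_J-x_I|)^{n+1}\le C\theta Hr^m.$$
For small $\theta$ we obtain $r^{n/2}\Omega_rg(x_I)\ge c\|f\|r^{\lambda_0}$. The left side is at most $\|f-g\|+o(r^{\lambda_0})$, where the last term does not depend on $g$. ∎

**Remark 11** Theorem 10 applies to every choice of $\varepsilon_j,\gamma_j,\tau_j$, including data-dependent ones, because $\tilde f_k\in V_k$. Together with Remark 6, it identifies $\lambda_1$ and $\lambda_0$ as the suprema of the orders attainable with nested and staggered sets.

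The nested order is not determined by the native space. On $\mathbb S^2$, the function $(1-r)_+^5(5r+1)$ satisfies (1) with $\sigma=5/2$, as does $(1-r)_+^4(4r+1)$. For the former, the proof of Lemma 3 applies with $q=5$ and $\xi=3/2$. Lemma 4 and Theorem 5 then hold for nested sets with any $\lambda\in(4,5)$, by the same proofs and with constants depending on $\lambda$. The latter kernel cannot exceed the order $4.5$.

## 6. Lower bounds for data compression on $\mathbb S^n$

We now allow atoms from arbitrarily fine levels.

**Theorem 12** Let Assumption 1 hold, let $0\ne f\in C^\infty(\mathbb S^n)$, and let $\epsilon>0$.

(a) For all sufficiently large $N$, every $g$ with at most $N$ active atoms satisfies
$$\|f-g\|\ge N^{-\lambda_1/(n-1)-\epsilon}.$$

(b) Fix $K\ge1$. For all sufficiently small $\tau$, every $g$ with at most $\tau^{-K}$ active atoms, each with $|a_J|\ge\tau\eta_J^{n/2}$, satisfies
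$$\|f-g\|\ge\tau^{\,2\lambda_1/(2\lambda_1+n-1)+\epsilon}.$$

**Proof** In (a) put $\vartheta=1/N$, $K=1$ and $p=\lambda_1/(n-1)+\epsilon$. In (b) put $\vartheta=\tau$ and $p=2\lambda_1/(2\lambda_1+n-1)+\epsilon$. Suppose that $\|f-g\|\le\vartheta^p$ with $\vartheta$ small. We use Lemma 9 with a small $\epsilon'<p/(2\lambda_1)$ and $A=(K+2)\lambda_1+K+p+2$.

We first note a covering fact. Fix $D=13/(1-\mu)$. If $I$ is not $\zeta$-exposed, there are at least
$$c(\eta_I/\zeta)^{n-1}\tag{14}$$
active atoms of radius below $\zeta$ whose centers are $D\zeta$-separated. Indeed, the caps of radius $(D+2)\zeta$ about a maximal separated family cover half of $\Gamma_I$, and each has $\pi_I$-measure at most $C(\zeta/\eta_I)^{n-1}$.

*Step 1: the coefficients are polynomially bounded.* By (14), every atom $I$ is $\vartheta^{K+1}\eta_I$-exposed. If $\beta_{\max}\ge1$, applying (12) to a maximizing atom gives $1\ge c\beta_{\max}\vartheta^{(K+2)\lambda_1}$. So in all cases $\beta_{\max}\le\vartheta^{-(K+2)\lambda_1-1}$. Every atom with $\beta_I\ge\vartheta^K$ therefore meets both coefficient conditions of Lemma 9.

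*Step 2: some atom has a small relative error around it.* The supports of the active atoms of radius below $\vartheta^K$ have total area $O(\vartheta^{K(n-1)})$. Comparing $f$ and $g$ outside these supports shows that the other atoms sum to a function of norm at least $\|f\|/4$. They occupy $O(\Lambda)$ levels, where $\Lambda=\log(1/\vartheta)$. By bounded overlap, one level has $\sum\beta_J^2\ge c\Lambda^{-2}$. Atoms with $\beta_J<\vartheta^K$ contribute at most $\vartheta^K$ to this sum.

Put $E_J=\|f-g\|_{L_2(B(x_J,2\eta_J))}$. On the same level, $\sum E_J^2\le C\vartheta^{2p}$. Hence there is an atom $I$ with
$$\beta_I\ge\vartheta^K,\qquad E_I\le C\Lambda\vartheta^p\beta_I.$$

*Step 3: its rim forces many other atoms.* Let $\zeta=\vartheta^{p/\lambda_1-2\epsilon'}\eta_I$. If $I$ were $\zeta$-exposed, (12) would give $E_I\ge c\vartheta^{p-\epsilon'\lambda_1}\beta_I$, contrary to Step 2. By (14), there are at least
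$$N_*=c\,\vartheta^{-(n-1)(p/\lambda_1-2\epsilon')}$$
active atoms of radius below $\zeta$ with $D\zeta$-separated centers. In case (a), $N_*>N$ when $\epsilon'$ is small and $N$ is large. This contradiction proves (a).

*Step 4: in case (b), each of them causes an error.* Start from one of these atoms. Whenever an active atom of a finer level has its center within $4\eta_J$ of the current center $x_J$, move to it. The process ends at an atom $J$ that is $\eta_J$-exposed, after a total displacement of at most $4\zeta/(1-\mu)$. By the choice of $D$, the caps $B(x_J,2\eta_J)$ obtained from different starting atoms are disjoint.

Since $\beta_J\ge\vartheta$, (12) gives $E_J\ge c\vartheta^{1+\epsilon'\lambda_1}$ for each final atom. Summing the squares yields
$$\vartheta^{2p}\ge c\,\vartheta^{\,2+2\epsilon'\lambda_1-(n-1)(p/\lambda_1-2\epsilon')}.$$
But $2p>2-(n-1)p/\lambda_1$, so this is impossible for small $\epsilon'$ and $\vartheta$. ∎

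**Remark 13** For exact data and $\tau_j=c\tau\eta_j^{n/2}$, Theorem 7 of ZLW states that
$$\|f-\tilde f_k\|\le\alpha^k\|f\|_{\Phi_1}+\frac{\tau}{1-\alpha}$$
with $\alpha<1$. Take $k=\lceil\log\tau/\log\alpha\rceil$. By A1, the number of atoms is polynomial in $1/\tau$, and the stated error is $O(\tau)$. For small $\tau$ this contradicts Theorem 12(b), for every nonzero $C^\infty$ target allowed there. The same applies to Theorem 13 of ZLW. The proofs there bound the norm of the discarded sum using the number of kernels that overlap at one point, which does not control a norm over the whole sphere.

Theorem 5 shows that the thresholds $\tau_j=\tau h_j^n$ do give a compression error $O(\tau)$.

**Remark 14** For nested sets and exact data, Theorem 5 gives orders in $N^{-1}$ that approach $\lambda_1/n$ as $\mu\to0$. By Theorem 12(a), compression can improve this exponent by at most the factor $n/(n-1)$. With $\tau_j=\tau\eta_j^{n/2}$ and a suitable stopping level, Theorem 5 gives powers of $\tau$ approaching $2\lambda_1/(2\lambda_1+n)$. For $(1-r)_+^4(4r+1)$ on $\mathbb S^2$, the supremum of the powers attainable by expansions of polynomial length thus lies between $9/11$ and $9/10$. We leave the exact exponents in these two compression problems open.

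## References

R. A. Brownlee, E. H. Georgoulis and J. Levesley. Extending the range of error estimates for radial approximation in Euclidean space and on spheres. arXiv:0705.4368, 2007.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

M. S. Floater and A. Iske. Multistep scattered data interpolation using compactly supported radial basis functions. *J. Comput. Appl. Math.*, 73:65–78, 1996.

T. Hangelbroek, C. Rieger and G. B. Wright. Kernel approximation beyond the native space – with applications to approximation on manifolds. arXiv:2606.28564, 2026.

R. Kempf. Convergence of residual-driven adaptive kernel-based multilevel approximation. arXiv:2611.34530, 2026.

Q. T. Le Gia, F. J. Narcowich, J. D. Ward and H. Wendland. Continuous and discrete least-squares approximation by radial basis functions on spheres. *J. Approx. Theory*, 143:124–133, 2006.

Q. T. Le Gia, I. H. Sloan and H. Wendland. Multiscale analysis in Sobolev spaces on the sphere. *SIAM J. Numer. Anal.*, 48:2065–2090, 2010.

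Q. T. Le Gia and H. Wendland. Data compression on the sphere using multiscale radial basis functions. *Adv. Comput. Math.*, 40:923–943, 2014.

R. Schaback. Improved error bounds for scattered data interpolation by radial basis functions. *Math. Comp.*, 68:201–216, 1999.

G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

H. Wendland. Multiscale analysis in Sobolev spaces on bounded domains. *Numer. Math.*, 116:493–517, 2010.

T. Wenzel. Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808, 2026.

M. Zhong, Q. T. Le Gia and W. Wang (ZLW). Multiscale support vector regression method on spheres with data compression. Theorem numbers refer to the manuscript version.
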